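# Short proofs of two constructions of self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nesterov's composition theorem. Let $\xi$ be concave with respect to a closed convex cone $K$ and $\beta$-compatible, $\beta\ge1$, with a $\nu$-self-concordant barrier $F$. Let $\Phi$ be a $\mu$-self-concordant barrier for a set whose recession cone contains $K\times\{0\}$. If the domain of $\Phi(\xi(x),z)+\theta F(x)$ is nonempty, then this function is a $(\mu+\theta\nu)$-self-concordant barrier for every $\theta\ge\beta^2$, in particular for the original weight $\theta=\beta^3$. The proof bounds it along a line, up to third order, by minus the logarithm of a $2\times2$ determinant. No formula for its third derivative is needed. We also shorten the proof of the companion theorem on conic hulls, keeping the parameter bound $(3.08\sqrt\nu+3.57)^2$.

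**Keywords:** self-concordant barriers, barrier calculus, compatibility, conic hull, interior-point methods.

## 1 Introduction

**Motivation.** Many barriers for nonsymmetric cones come from one rule: substitute a concave map into a known barrier, and add a barrier for the domain of the map. The rule goes back to Section 5.1.2 of [9]. Nesterov [7, Theorem 3] put it into the form used today (see also [8, Theorem 5.4.4], and [2] for recent applications).

The proofs known to us follow a common scheme. The third derivative of the composite function is expanded by the chain rule, and its terms are estimated separately. A cubic inequality in three variables then puts the estimates together. This is the argument of [7], and it is used again in the recent paper [4, Theorem 4.7].

Here we work with function values instead. Each of the two given barriers is bounded by the logarithm of one factor. When the factors are multiplied, compatibility says exactly that the cubic term of the product has the favorable sign. What remains is a quadratic polynomial with real roots. The third-order chain rule, the estimate of its mixed term and the three-variable inequality all drop out. We share with the earlier proofs the formula for the second derivative and the standard inequality for recession directions. The latter is proved below, so that the paper relies on no outside result about barriers.

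The other construction in [7] turns a barrier for a set into a barrier for its conic hull. The best constant for this operation is due to Freund, Jarre and Schaible [1]. Theorem 1 of [7] gives a slightly larger constant by a simpler calculation. We recover the constant of [7] by integrating a quadratic polynomial, again without expanding a third derivative.

Several ingredients are not ours. The logarithmic upper bound for self-concordant functions, and the fact that it characterizes them, are in Section 4.1 of [6]. The weight $\beta^2$ already appears in Nemirovski's notes [5]. The function $t^2/(1-bt)$, which is implicit in (3.4), serves as the model of a compatible function in [2]. Hildebrand [3] splits a direction into radial and horizontal parts as we do in Section 2, and he also bounds barriers by sums of two logarithms. The last scalar estimate in Section 2 is that of [7]. Our contribution is the product argument (3.6) and the integration step (2.5), which we have not found elsewhere.

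**Contents.** Section 2 treats the conic hull. Section 3, which can be read independently, proves the composition theorem. Section 4 gives two examples. The first explains the $2\times2$ determinant, and the second shows that the weight $\beta^2$ cannot be lowered in general.

**Notation and generalities.** All spaces are real and finite dimensional, and $|\cdot|$ is a fixed norm. Let $Q$ be a closed convex set with nonempty interior. Let $F$ be a convex $C^3$ function on $\operatorname{int}Q$, and write $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$. This may be only a seminorm. We call $F$ a *$\nu$-self-concordant barrier* for $Q$ if it tends to $+\infty$ at every boundary point of $Q$ and, for all $x\in\operatorname{int}Q$ and all $h$,

$$D^3F(x)[h,h,h]\le 2\|h\|_x^3, \tag{1.1}$$

$$\langle F'(x),h\rangle^2\le\nu\|h\|_x^2. \tag{1.2}$$

Inequality (1.2) means that $e^{-F/\nu}$ is concave. For $\theta\ge1$, the function $\theta F$ is a $\theta\nu$-self-concordant barrier.

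For $r<1$ put

$$\omega_*(r)=-r-\ln(1-r)=\tfrac12r^2+\tfrac13r^3+O(r^4).$$

This function increases on $[0,1)$. Taylor's formula turns (1.1) into

$$F(x+h)\le F(x)+\langle F'(x),h\rangle+\omega_*(\|h\|_x)+o(|h|^3),\qquad h\to0. \tag{1.3}$$

We also need the standard fact [9] that every recession direction $k$ of $Q$ satisfies

$$\|k\|_x\le-\langle F'(x),k\rangle. \tag{1.4}$$

To see this, let $\phi(t)=F(x+tk)$, $t\ge0$. A positive concave function on a half-line cannot decrease. Applying this to $e^{-\phi/\nu}$ gives $\phi'\le0$, which settles the case $\|k\|_x=0$. Otherwise, (1.1) gives $((\phi'')^{-1/2})'\le1$ as long as $\phi''>0$. Hence $\phi''$ never vanishes, and $\phi''(t)\ge(t+1/\|k\|_x)^{-2}$. Therefore $-\phi'(0)\ge\int_0^\infty\phi''(t)\,dt\ge\|k\|_x$.

## 2 Barrier for a conic hull

Let $F$ be a $\nu$-self-concordant barrier for $Q$, and let $\mathcal C$ be the closure of the open convex cone $\{(\tau,x):\ \tau>0,\ x/\tau\in\operatorname{int}Q\}$. The following statement is Theorem 1 of [7], with the assumption $\kappa\ge\frac32\nu$ relaxed to $\kappa>\nu$.

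**Theorem 1** *For $\kappa>\nu$ define*

$$G(\tau,x)=F\left(\tfrac x\tau\right)-\kappa\ln\tau,\qquad \rho=\tfrac{\kappa}{\kappa-\nu},\qquad \gamma=\left(\rho^{3/2}+\tfrac{1}{\sqrt\kappa}(1+\rho)^{3/2}\right)^2. \tag{2.1}$$

*Then $\gamma G$ is a $\kappa\gamma$-self-concordant barrier for $\mathcal C$. If $\kappa=4\nu$, then*

$$\kappa\gamma=\tfrac1{27}\left(16\sqrt\nu+7^{3/2}\right)^2<(3.08\sqrt\nu+3.57)^2.$$

**Proof:**
Fix $p=(\tau,x)\in\operatorname{int}\mathcal C$. Differentiating the identity $G(\lambda p)=G(p)-\kappa\ln\lambda$ gives the usual relations

$$\langle G'(p),p\rangle=-\kappa,\qquad G''(p)p=-G'(p),\qquad D^3G(p)[p,d,d]=-2\langle G''(p)d,d\rangle. \tag{2.2}$$

Every direction has the form $d_s=e+sp$ with $e=(0,h)$ and $s\in R$. Fix $e$ and put

$$A(s)=\langle G''(p)d_s,d_s\rangle,\qquad B(s)=D^3G(p)[d_s,d_s,d_s].$$

By (2.2),

$$A(s)=A(0)-2s\langle G'(p),e\rangle+\kappa s^2,\qquad B'(s)=-6A(s). \tag{2.3}$$

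For fixed $\tau$, the function $G$ equals $F(\cdot/\tau)$ plus a constant. Hence $B(0)\le2A(0)^{3/2}$ and $\langle G'(p),e\rangle^2\le\nu A(0)$. Minimizing the quadratic $A$, we obtain

$$A(s)\ge\left(1-\tfrac\nu\kappa\right)A(0)=\tfrac1\rho A(0)\ge0. \tag{2.4}$$

Thus $G$ is convex, and $B(s)\le B(0)$ for $s\ge0$. For $s<0$, we integrate $A$ by the trapezoid rule with its exact error term:

$$B(s)-B(0)=6\int_s^0A(u)\,du=3|s|\,[A(0)+A(s)]-\kappa|s|^3\le\tfrac2{\sqrt\kappa}[A(0)+A(s)]^{3/2}. \tag{2.5}$$

The last step is the inequality $3uS-\kappa u^3\le2S^{3/2}/\sqrt\kappa$ for $u,S\ge0$. Since $A(0)\le\rho A(s)$, in both cases $B(s)\le2\gamma^{1/2}A(s)^{3/2}$. This is (1.1) for $\gamma G$.

By (2.2) and the Cauchy–Schwarz inequality,

$$\langle G'(p),d\rangle^2=\langle G''(p)p,d\rangle^2\le\kappa\langle G''(p)d,d\rangle,$$

so the parameter of $\gamma G$ is $\kappa\gamma$. For $\kappa=4\nu$ we have $\rho=\frac43$, which gives the stated value.

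Finally, at a boundary point with $\tau>0$ we have $x/\tau\in\partial Q$, so $G$ tends to $+\infty$ there. For boundary points with $\tau=0$, note that concavity gives $e^{-F(y)/\nu}\le C(1+|y|)$ for some constant $C$. Hence $e^{-G(\tau,x)/\nu}\le C\tau^{\kappa/\nu-1}(\tau+|x|)\to0$. $\Box$

## 3 Composition of barriers

Let $F$ be a $\nu$-self-concordant barrier for $Q_1\subseteq E_1$, and let $K\subseteq E_2$ be a closed convex cone. We write $u\preceq_Kv$ for $v-u\in K$. A $C^3$ map $\xi:\operatorname{int}Q_1\to E_2$ is *concave* with respect to $K$ if

$$D^2\xi(x)[h,h]\preceq_K0 \tag{3.1}$$

for all $x\in\operatorname{int}Q_1$ and $h\in E_1$. For $\beta\ge1$, it is *$\beta$-compatible* with $F$ if, for all such $x$ and $h$,

$$D^3\xi(x)[h,h,h]\preceq_K-3\beta\,\|h\|_x\,D^2\xi(x)[h,h]. \tag{3.2}$$

Assume that both conditions hold. Let $\Phi$ be a $\mu$-self-concordant barrier for a set $Q_2\subseteq E_2\times E_3$ whose recession cone contains $K_0=K\times\{0\}$. For $\theta\ge\beta^2$, consider

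$$\Psi(x,z)=\Phi(\xi(x),z)+\theta F(x)$$

on the open set

$$\mathcal D=\{(x,z):\ x\in\operatorname{int}Q_1,\ (\xi(x),z)\in\operatorname{int}Q_2\}.$$

We first prove (1.1) for $\Psi$.

Fix $(x,z)\in\mathcal D$ and a direction $(h,g)$, and let $f(t)=\Psi(x+th,z+tg)$. Throughout, $t\downarrow0$. Write the argument of $\Phi$ as its tangent line minus a remainder:

$$(\xi(x+th),\,z+tg)=p+tl-w(t),\qquad w(0)=w'(0)=0.$$

By (3.1) we have $w''(t)\in K_0$, and hence $w(t)\in K_0$. Put

$$a=\|l\|_p,\qquad b=\sqrt\theta\,\|h\|_x,\qquad \sigma(t)=-\langle\Phi'(p),w(t)\rangle,\qquad c=\tfrac12\sigma''(0).$$

Here $\|\cdot\|_p$ is the local seminorm of $\Phi$, and $b$ is the local seminorm of $h$ for the barrier $\theta F$. Then

$$f'(0)=\langle\Phi'(p),l\rangle+\theta\langle F'(x),h\rangle,\qquad f''(0)=a^2+b^2+2c. \tag{3.3}$$

By (1.4), the functional $-\Phi'(p)$ is nonnegative on $K_0$, so $c\ge0$. Moreover, $\|w(t)\|_p\le\sigma(t)$, so the displacement $tl-w(t)$ has seminorm at most $at+\sigma(t)$.

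Since $b\ge\beta\|h\|_x$, condition (3.2) for the direction $-h$ gives $3b\,w''(0)-w'''(0)\in K_0$. Hence $\sigma'''(0)\le3b\,\sigma''(0)$, that is,

$$(1-bt)\,\sigma(t)\le ct^2+o(t^3). \tag{3.4}$$

Let $\lambda_1,\lambda_2$ be the eigenvalues of the real symmetric matrix $\begin{pmatrix}a&\sqrt c\\ \sqrt c&b\end{pmatrix}$. They satisfy

$$\begin{gathered}(1-at)(1-bt)-ct^2=(1-\lambda_1t)(1-\lambda_2t),\\ \lambda_1+\lambda_2=a+b,\qquad\lambda_1^2+\lambda_2^2=a^2+b^2+2c=f''(0).\end{gathered} \tag{3.5}$$

Now apply (1.3) to $\Phi$ and to $\theta F$, and add the results:

$$\begin{aligned}
f(t)-f(0)-tf'(0)\ &\le\ \sigma(t)+\omega_*(at+\sigma(t))+\omega_*(bt)+o(t^3)\\
&=\ -(a+b)t-\ln\big[(1-at-\sigma(t))(1-bt)\big]+o(t^3)\\
&\overset{(3.4)}{\le}\ -(a+b)t-\ln\big[(1-at)(1-bt)-ct^2\big]+o(t^3)\\
&\overset{(3.5)}{=}\ \omega_*(\lambda_1t)+\omega_*(\lambda_2t)+o(t^3).
\end{aligned} \tag{3.6}$$

By (3.5), the two ends of this chain have the same coefficient of $t^2$. Comparing the coefficients of $t^3$, we get

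$$f'''(0)\le2(\lambda_1^3+\lambda_2^3)\le2(\lambda_1^2+\lambda_2^2)^{3/2}=2f''(0)^{3/2}.$$

This is the main step in the following result. For $\theta=\beta^3$ it is Theorem 3 of [7], where the condition $\mathcal D\ne\emptyset$ is implicit.

**Theorem 2** *Let $F$ and $\Phi$ be self-concordant barriers for $Q_1$ and $Q_2$, with parameters $\nu$ and $\mu$. Suppose that:*

- *the $C^3$ map $\xi$ is concave with respect to a closed convex cone $K$ and $\beta$-compatible with $F$, where $\beta\ge1$;*
- *every element of $K\times\{0\}$ is a recession direction of $Q_2$;*
- *the set $\mathcal D$ is nonempty.*

*Then, for every $\theta\ge\beta^2$, the function $\Psi(x,z)=\Phi(\xi(x),z)+\theta F(x)$ is a $(\mu+\theta\nu)$-self-concordant barrier for the closure of*

$$\mathcal Q=\{(x,z):\ x\in\operatorname{int}Q_1,\ (y,z)\in Q_2\ \text{for some}\ y\preceq_K\xi(x)\}.$$

**Proof:**
Inequality (1.1) was established above. By (3.3), (1.2) and the Cauchy–Schwarz inequality,

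$$f'(0)^2\le\left(\sqrt\mu\,a+\sqrt{\theta\nu}\,b\right)^2\le(\mu+\theta\nu)(a^2+b^2)\le(\mu+\theta\nu)f''(0).$$

This gives the parameter.

It remains to check the domain and the boundary behavior, which are left to the reader in [7]. Concavity of $\xi$ and the inclusion $\operatorname{int}Q_2+K_0\subseteq\operatorname{int}Q_2$ show that $[u_0,u_1)\subseteq\mathcal D$ whenever $u_0\in\mathcal D$ and $u_1\in\mathcal Q$. Thus the open set $\mathcal D\subseteq\mathcal Q$ is convex and dense in $\mathcal Q$. It is therefore the interior of the closure of $\mathcal Q$.

The two terms of $\Psi$ have directional second derivatives $a^2+2c\ge0$ and $b^2\ge0$. Hence both are convex, and bounded below on bounded subsets of $\mathcal D$. Let $(x,z)\in\mathcal D$ tend to a boundary point $(\bar x,\bar z)$. If $\bar x\in\partial Q_1$, the second term tends to $+\infty$. Otherwise $(\xi(\bar x),\bar z)\in\partial Q_2$, and the first term does. $\Box$

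If $\xi$ is also defined on $\partial Q_1$, as in [7], one may allow $x\in Q_1$ in the definition of $\mathcal Q$. This does not change its interior.

## 4 Examples

In both examples $K=R_+$, $Q_2=\{(y,z):\ y+z\ge0\}$ and $\Phi(y,z)=-\ln(y+z)$.

**1. The model case.** Take $Q_1=R_+\times R$, $F(x)=-\ln x^{(1)}$ and $\xi(x)=-(x^{(2)})^2/x^{(1)}$. This map is concave. It is $1$-compatible with $F$, because

$$D^3\xi(x)[h,h,h]=-3\,\tfrac{h^{(1)}}{x^{(1)}}\,D^2\xi(x)[h,h].$$

For $\theta=1$ we obtain

$$\Psi(x,z)=-\ln\det\begin{pmatrix}z&x^{(2)}\\ x^{(2)}&x^{(1)}\end{pmatrix}.$$

Inequality (3.6) says that along each line, up to an affine term and an error $o(t^3)$, every composite barrier is bounded by a restriction of this one, with the same second derivative.

**2. Sharpness of the weight.** Fix $\beta\ge1$ and put $m=3\beta-2$. The concave function $\xi(x)=-x^{-m}$ is $\beta$-compatible with $F(x)=-\ln x$. Let $x=1$ and $h=-r$ with $r>0$, and choose $z>1$ and $g$ so that

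$$\tfrac{m(m+1)r^2}{2(z-1)}=\beta r,\qquad \tfrac{mr-g}{z-1}=1.$$

For any weight $\theta>0$ we then have

$$f(t)-f(0)=-\ln\left(1-t-\beta rt^2-\beta^2r^2t^3\right)-\theta\ln(1-rt)+O(t^4).$$

Consequently,

$$f''(0)=1+2\beta r+\theta r^2,\qquad f'''(0)=2+6\beta r+6\beta^2r^2+2\theta r^3,$$

and as $r\downarrow0$,

$$f'''(0)-2f''(0)^{3/2}=3(\beta^2-\theta)r^2+O(r^3).$$

So (1.1) fails when $\theta<\beta^2$, and the range of weights in Theorem 2 cannot be enlarged under its assumptions.
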